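# A Short Proof of the Subpopulation Theorem for Causal Probabilistic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The parameters of a Bayesian network often come from a selected subpopulation, in which the independencies encoded by the graph may fail. Druzdzel and Díez showed that the graph remains valid when any two parents of the selection variable, or of one of its ancestors, are linked. Their proof goes through eight auxiliary results. In this paper, we derive the theorem from one observation: in the part of the graph that leads to the selection variable, a node and its descendants receive outside links only from that node's parents. The proof needs no recursion along the graph, no transformation of the network, and no separation criterion. It allows zero probabilities and selection variables with children.

**Keywords:** Bayesian networks, selection biases, subpopulation models, factorization.

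## 1. Introduction

Bayesian networks (Pearl, 1988) allow a model builder to obtain the structure of a model from one source and its numbers from another. In medicine, for instance, the graph may describe causal mechanisms in the general population, while the only available records describe hospital patients. It has been known since Berkson (1946) that such selection can create dependencies, and a graph that is correct for the population may then be wrong for the records.

Druzdzel and Díez (2003, Theorem 4) gave a graphical condition that excludes this danger. When it holds, we can delete the selection variable, estimate every remaining conditional probability from the selected cases, and obtain an exact model of the subpopulation. Related results include the theorem of Shachter (1989) that a forest remains a forest after evidence has been propagated, and the reductions of Armen and Evans (2018) for general networks under selection. Carey et al. (2025) state a version of the same condition for removing a selection variable, and refer for it to the theory in Lauritzen (1996, Chapter 3).

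The purpose of this paper is to give a short, self-contained proof of that theorem. The original proof carries the effect of selection back to each ancestor, one node at a time. We instead place the ancestor and the selection variable in a single block, whose conditional distribution can be read directly from the network. Selection then takes place inside the block, and its effect never has to be computed.

Section 2 recalls the two elementary facts that we use. Section 3 shows the idea on an example and discusses the earlier approaches. Section 4 contains the theorem and its complete proof, and Section 5 concludes.

We write variables in upper case and their values in lower case, with bold letters for sets of variables and their configurations. The parents of $X_i$ are $\mathrm{pa}(X_i)$, and their values are $\mathrm{pa}(x_i)$. A node is not counted among its own ancestors or descendants. As in the original proof, the variables are discrete.

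## 2. Conceptual Framework

### 2.1 Bayesian Networks and Ancestral Sets

A Bayesian network over $\mathbf{X}=\{X_1,\ldots,X_n\}$ consists of an acyclic directed graph and a table $\Pr(x_j|\mathrm{pa}(x_j))$ for each node. Its joint distribution is the product of the tables.

A set $\mathbf{A}\subseteq\mathbf{X}$ is *ancestral* if it contains the parents of all its members. For such a set,

$$\Pr(\mathbf{a})=\prod_{X_j\in\mathbf{A}}\Pr(x_j|\mathrm{pa}(x_j))\ . \tag{1}$$

To verify this standard fact, sum out the other variables, children before parents. When its turn comes, each of them appears only in its own table, which sums to one.

If parents are numbered before their children, every set $\{X_1,\ldots,X_i\}$ is ancestral. The quotient of two instances of Equation 1 then gives the *Markov condition*, $\Pr(x_i|x_1,\ldots,x_{i-1})=\Pr(x_i|\mathrm{pa}(x_i))$.

We also use the *averaging rule*: if $\Pr(a|b,c)$ is the same for all $c$ for which it is defined, then this common value is $\Pr(a|b)$, because $\Pr(a|b)$ is a weighted average of those numbers.

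### 2.2 Selection Variables

A subpopulation is specified by a *selection variable* $X_s$ and a value $x_s$ with $\Pr(x_s)>0$. Its distribution is $\Pr(\mathbf{x}_R|x_s)$, where $\mathbf{X}_R=\mathbf{X}\setminus\{X_s\}$, and its tables are $\Pr(x_i|\mathrm{pa}(x_i),x_s)$. If $X_s$ is a parent of $X_i$, it takes the value $x_s$ in $\mathrm{pa}(x_i)$. Entries for parent configurations that are impossible in the subpopulation may be filled in arbitrarily.

## 3. The Effect of Selection

### 3.1 A Model That Survives Selection

Let us extend an example of Druzdzel and Díez (2003) by a risk factor $F$. The other variables are a disease $D$, two symptoms $S_1$ and $S_2$, and hospital admission $H$, whose selection value is $+h$. The links are

$$F\to D,\quad D\to S_1,\quad D\to S_2,\quad S_1\to S_2,\quad S_1\to H,\quad S_2\to H\ .$$

The graph asserts that $S_1$ is independent of $F$ given $D$. To see whether this remains true at the hospital, we take $S_1$ together with its descendants:

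$$\Pr(s_1,s_2,h|f,d)=\Pr(s_1|d)\,\Pr(s_2|d,s_1)\,\Pr(h|s_1,s_2)\ .$$

The value $f$ does not appear on the right. It therefore cannot appear in anything computed from this distribution, including the probability of $s_1$ given $+h$. Hence $\Pr(s_1|f,d,+h)=\Pr(s_1|d,+h)$.

### 3.2 A Model That May Fail

Let us now delete the link $S_1\to S_2$ and try the same reasoning for $S_2$:

$$\Pr(s_2,h|f,d,s_1)=\Pr(s_2|d)\,\Pr(h|s_1,s_2)\ .$$

The right-hand side involves $s_1$, although $S_1$ is no longer a parent of $S_2$, and so selection can make the symptoms dependent given $D$. The source of the trouble is the link $S_1\to H$, which enters the block $\{S_2,H\}$ from a node that is not a parent of $S_2$. Our proof consists in ruling out such links.

### 3.3 Discussion

Druzdzel and Díez (2003) identify a last parent for each relevant node and construct a unique chain of last parents from each ancestor to $X_s$. They then sum recursively along this chain and invert the result by Bayes' theorem. The evidence reversals of Shachter (1989) can be used to perform much the same recursion, provided that we also show, by induction over the successive graphs, that no unobserved node acquires a new parent.

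The theorem can also be derived from general theory. The route through Lauritzen (1996) is to restrict the network to $X_s$ and its ancestors, pass to an undirected factorization, fix $x_s$, return to a directed factorization, and restore the other nodes. The difficulty lies in the return step, which is the theorem that the two factorizations are equivalent for *perfect* graphs, those in which any two parents of a node are linked. A proof by d-separation (Pearl, 1988) or by moral graphs (Lauritzen et al., 1990) requires an analysis of paths and, in addition, the theorem that the separation criterion is sound.

The idea closest to ours is the familiar fact behind Pearl's propagation in trees, namely that a subtree is attached to the rest of the network only through the parent of its root. Shachter (1989, Section 6) uses it to write down the posterior tables of a forest. We show that the same property holds among the ancestors of $X_s$ in the graphs considered by Druzdzel and Díez, even when they are multiply connected. To our knowledge, their theorem has not been proved in this way before.

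## 4. Why Subpopulation Models Are Correct

### 4.1 Factorizing the Selected Distribution

The following definition and theorem are those of Druzdzel and Díez (2003, Definition 2 and Theorem 4).

**Definition 1** *A graph is linearly ordered for $X_s$ if, whenever $V$ is $X_s$ or an ancestor of $X_s$, any two distinct parents of $V$ are joined by a link.*

**Theorem 2** *If the graph of a Bayesian network is linearly ordered for $X_s$, then every configuration $\mathbf{x}_R$ satisfies*

$$\Pr(\mathbf{x}_R|x_s)=\prod_{i\neq s}\Pr(x_i|\mathrm{pa}(x_i),x_s)\ . \tag{2}$$

**Proof** Number the nodes with parents before children, taking first the ancestors of $X_s$, then $X_s$, and then the rest. By the chain rule,[^1]

$$\Pr(\mathbf{x}_R|x_s)=\prod_{i\neq s}\Pr(x_i|x_1,\ldots,x_{i-1},x_s)\ .$$

By the averaging rule, it suffices to show that the $i$th factor depends on $x_1,\ldots,x_{i-1}$ only through $\mathrm{pa}(x_i)$. For $i>s$ this is the Markov condition. For $i<s$, let $\mathbf{B}$ consist of $X_i$ and its descendants among $X_1,\ldots,X_s$, so that $X_s\in\mathbf{B}$.

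*Every node $U\notin\mathbf{B}$ with a child in $\mathbf{B}$ is a parent of $X_i$.* Indeed, let $V$ be its first child in $\mathbf{B}$. If $V\neq X_i$, then $V$ also has a parent $W\in\mathbf{B}$, and $U$ and $W$ are linked by hypothesis. But $U\to W$ contradicts the choice of $V$, while $W\to U$ would put $U$ in $\mathbf{B}$.

Hence the ancestral set $\{X_1,\ldots,X_{i-1}\}$ remains ancestral when $\mathbf{B}$ is added, and the quotient of the two instances of Equation 1 is

$$\Pr(\mathbf{b}|x_1,\ldots,x_{i-1})=\prod_{X_j\in\mathbf{B}}\Pr(x_j|\mathrm{pa}(x_j))\ ,$$

which involves only $\mathbf{b}$ and $\mathrm{pa}(x_i)$. The $i$th factor is the probability of $x_i$ given $x_s$ under this distribution of $\mathbf{B}$, so it too depends on $x_1,\ldots,x_{i-1}$ only through $\mathrm{pa}(x_i)$. ■

[^1]: If $\Pr(\mathbf{x}_R|x_s)=0$, stop the product at its first zero factor. That factor is well defined, and the proof shows that it equals the corresponding factor in Equation 2. Both sides of Equation 2 are then zero, however the undefined entries have been filled in.

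For instance, in Section 3.1 the block of $S_1$ is $\{S_1,S_2,H\}$, which is entered only from $D$. The block of $S_2$ is $\{S_2,H\}$, which is entered only from $D$ and $S_1$. Any children of $H$, such as a treatment given at the hospital, would fall under the case $i>s$.

### 4.2 Limits of the Criterion

It is natural to wonder whether a weaker condition on the graph would suffice. Druzdzel and Díez argue informally, from Berkson bias, that it would not. The following proposition makes their remark precise. It plays no part in the proof of Theorem 2, and we prove it in the Appendix.

**Proposition 3** *If a graph is not linearly ordered for $X_s$, then Equation 2 fails for some network of binary variables with that graph.*

## 5. Conclusions

We have proved the subpopulation theorem of Druzdzel and Díez directly from the product that defines a Bayesian network. The hypothesis is used once, to show that a single block of nodes is entered only from the parents of its first member. This observation replaces the chains of last parents, the recursive summation, and the inversion by Bayes' theorem in the original proof.

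It also offers knowledge engineers a plain explanation of the result. Once the parents of an ancestor of $X_s$ are known, the earlier variables are irrelevant to the whole process that leads from that ancestor to selection. Keeping only some outcomes of that process cannot make them relevant.

## Appendix. Proof of Proposition 3

We use the standard parity example of dependence induced by conditioning (see, for instance, van Oostrum et al., 2022, Figure 1).

**Proof** [Proposition 3] Let $U$ and $W$ be distinct unlinked parents of a node $V$ that is $X_s$ or an ancestor of $X_s$. Fix a directed path from $V$ to $X_s$, possibly of length zero. By acyclicity, it contains neither $U$ nor $W$. Let $U$ and $W$ be uniform on $\{0,1\}$ whatever the values of their parents, and let $V=U+W \bmod 2$. Let each later node on the path copy its predecessor, and let all other nodes be 0.

The selection value $x_s=0$ has probability $1/2$. In this subpopulation $U=W$, their common value is uniform, and every other variable is 0. For the all-zero configuration, the left-hand side of Equation 2 is therefore $1/2$. Since $U$ and $W$ are not linked, their parents are constant in the subpopulation, and each of the two nodes contributes a factor $1/2$ to the right-hand side. The remaining factors are 1, so the right-hand side is $1/4$. ■

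## References

A. P. Armen and R. J. Evans. Towards characterising Bayesian network models under selection. arXiv:1811.05530, 2018.

J. Berkson. Limitations of the application of fourfold table analysis to hospital data. *Biometrics Bulletin*, 2:47–53, 1946.

R. Carey, M. Maciel Ansanelli, E. Wolfe, and R. J. Evans. Distinguishability of causal structures under latent confounding and selection. arXiv:2509.20433, 2025.

M. J. Druzdzel and F. J. Díez. Combining knowledge from different sources in causal probabilistic models. *Journal of Machine Learning Research*, 4:295–316, 2003.

S. L. Lauritzen. *Graphical Models*. Oxford University Press, Oxford, 1996.

S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20:491–505, 1990.

J. Pearl. *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference*. Morgan Kaufmann, San Mateo, CA, 1988.

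R. D. Shachter. Evidence absorption and propagation through evidence reversals. In *Proceedings of the Fifth Conference on Uncertainty in Artificial Intelligence*, 1989. arXiv:1304.1525.

J. van Oostrum, P. van Hintum, and N. Ay. Inversion of Bayesian networks. arXiv:2212.10649, 2022.
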